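# How Much Public Data Does a Locally Private Partition Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-round $\varepsilon$-locally private regression from $n$ private and $m$ public observations. The regression function is $\alpha$-Hölder with $\alpha\le1$, and the covariates have integer intrinsic dimension $d$ in a normed space. Let $\varepsilon\le 1$ and $N=n\varepsilon^2$. A partition grown on $m_*=N^{d/(2\alpha+2d)}$ public points gives the classical private rate $N^{-\alpha/(\alpha+d)}$. We study the range $0\le m\le m_*$.

First, for designs with a lower mass bound in the unit ball of $\ell_p^D$, $2<p\le\infty$, we determine the minimax risk jointly in $N$, $m$ and $D$, up to a factor $N^{o(1)}$. The two sample sizes can multiply: for $p=4$, $\alpha=1$, $d=2$, $D=\infty$ and $m\ge1$, the rate is $(Nm)^{-1/4}$.

Second, for doubling designs we classify all separable Banach spaces. If the space embeds uniformly into Hilbert space, the classical rate needs no public data. Otherwise it needs order $m_*$ public points. If even the unit ball does not embed uniformly, the minimax rate is $(m\vee1)^{-2\alpha/d}$, with or without interaction.

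## 1 Introduction

Under local differential privacy (LDP), each record is randomized before it leaves its owner [9]. A curator who has a single round must therefore fix the questions before seeing any private data. This is an obstacle for partition-based methods, since a good partition follows the data.

A small public sample is a natural remedy. In central private PAC learning, its value obeys a dichotomy: a class needs either no public examples or a number inversely proportional to the target error [2]. In the local model, the minimax results of [14, 15] are more sobering. There, one of the two samples already attains the optimal rate on its own.

We consider nonparametric regression. For $\alpha$-Hölder functions on $[0,1]^d$, the private minimax rate is $(n\varepsilon^2)^{-\alpha/(\alpha+d)}$ [8, 10]. Ma, Zhang, Cai and Yang [16] proposed growing a decision tree on public data and estimating its leaf values privately. They obtain this rate, up to a logarithm and for $2\alpha\le d$, from about $n^{d/(2\alpha+2d)}$ public points. They show that their estimator is inconsistent without public data, and they leave the range in between open.

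A more basic question also remains. As noted in [15], that rate is attainable from private data alone, so the failure concerns one estimator. Does *every* protocol ever need public data to build its partition, and is the threshold of [16] then the right one?

We answer these questions in the setting that motivates adaptive partitions: many features and a low intrinsic dimension $d$. Our contributions are as follows.

(i) In $\ell_p^D$ with $p>2$, we find the one-round minimax risk throughout the open range, up to subpolynomial factors. This includes the sup norm, whose balls are the boxes used by decision trees.

(ii) We construct an estimator attaining this risk. Public data grow the top of a tree and random projections grow the rest. The private reports then reveal which leaves should be pooled.

(iii) For doubling designs in an arbitrary separable Banach space, we prove an all-or-nothing law. In one round, the classical rate needs either no public data or the full threshold of [16], and uniform embeddability into Hilbert space decides which.

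(iv) We characterize the spaces in which the public sample alone limits the accuracy, even under full interaction.

## 2 Methodology

Section 2.1 fixes the model and Section 2.2 gives the privacy mechanism. Sections 2.3 and 2.4 describe the tree and the estimator for $\ell_p^D$.

### 2.1 Preliminaries

**Notations.** Let $\mathcal X$ be a separable real Banach space with closed balls $B(x,r)$. We read $\ell_p^\infty$ as $\ell_p$, and as $c_0$ when $p=\infty$. Throughout, $\alpha,\varepsilon\in(0,1]$, $d\ge1$ is an integer, and

$$N=n\varepsilon^2\ge3,\qquad \ell=\log N,\qquad \rho_N=N^{-\frac{\alpha}{\alpha+d}},\qquad m_*=N^{\frac{d}{2\alpha+2d}},\qquad \bar m=m\vee1 .$$

Thus $m_*^{-2\alpha/d}=\rho_N$. A *uniform embedding* is an injective map that is uniformly continuous together with its inverse. All embeddings in this paper are into Hilbert space.

The $n$ private and $m$ public records are i.i.d. from a law $\mathrm P$ on $\mathcal X\times[-1,1]$. We also write $\mathrm P$ for the design, that is, the law of $X$. Its support is $S$, and $f^*(x)=\mathbb E[Y\mid X=x]$. The risk of an estimator is $\mathbb E\int(\hat f-f^*)^2\,d\mathrm P$.

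**Definition 2.1.** All parties see the public sample and shared randomness. In a *one-round* protocol, each user sends one message through an $\varepsilon$-LDP channel, which may depend on these. In an *interactive* protocol, users may speak repeatedly over finitely many rounds, and the whole transcript is $\varepsilon$-differentially private in each record.

We write $\mathcal M$ and $\mathcal M^{\rm int}$ for the corresponding minimax risks.

### 2.2 Privacy mechanism for a partition

Given a finite partition $\pi$ and a function $\psi$ with values in $[-1,1]$, a user releases

$$\Big(\psi(X,Y)\mathbf 1\{X\in b\}+2\xi_b/\varepsilon\Big)_{b\in\pi},\tag{1}$$

where the $\xi_b$ are independent standard Laplace variables. We call the average over a group of $n'$ users a *histogram of $\psi$*. If $U$ is a union of $j$ cells, summing over these cells gives an unbiased estimate of $\mathbb E[\psi\mathbf 1\{X\in U\}]$ with variance at most $9j/(n'\varepsilon^2)$.

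Let $[\cdot]$ denote clipping to $[-1,1]$. If $v>0$ and $|u|\le v$, then

$$\big|[\hat u/\hat v]-u/v\big|\le 4\big(|\hat u-u|+|\hat v-v|\big)/v.\tag{2}$$

This is trivial when $|\hat v-v|\ge v/2$, and otherwise follows from $\hat v\ge v/2$.

### 2.3 A tree with a public top

Let $2<p\le\infty$, and suppose that $S$ lies in the unit ball of $\ell_p^D$. Fix a bandwidth $h\le\bar m^{-1/d}$ and put $R=\ell^2\bar m^{-1/d}$. All random choices below are independent and shared.

- **Public cells.** Let $v_0=0$, and let $v_1,\dots,v_m$ be the public covariates. Assign $x$ to the center $v(x)$ minimizing $\|x-v_j\|-R\zeta_j$, where the $\zeta_j$ are standard exponential variables.

- **Encoding.** For $p=\infty$, let $\Gamma$ be the identity, $D'=D$ and $L=\sqrt D$. For $p<\infty$, let
$$D'=\lceil N^{2p+1}\rceil,\qquad L=D^{1/2-1/p}\wedge(\ell^2R/h)^{p/2-1},$$
and define $\Gamma$ as follows. Divide coordinate $j$ by $e_j^{1/p}$, where $e_j$ is standard exponential, and apply $z\mapsto\operatorname{sign}(z)(|z|-h)_+$. Multiply the result by a random sign and add it to a uniformly chosen one of $D'$ buckets. Finally, clip each bucket to $[-N,N]$. (If infinitely many coordinates survive, which has probability zero for each fixed input, output $0$.) In both cases put $u(x)=\Gamma(x-v(x))\in\mathbb R^{D'}$.

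- **Splits.** Let $s=\lceil\log_2L\rceil$ and $t_l=\ell^4L2^{-l}h$ for $0\le l\le s$. Let $G$ be a $k\times D'$ standard Gaussian matrix with $k=\lceil\ell^2\rceil$. Shift the cubic grids of side $t_l$ in $\mathbb R^k$ by one uniform vector in $[0,t_0]^k$. Two points share a cell of $\pi_l$ if they have the same center and their images under $Gu$ lie in the same cube of side $t_l$.

The partitions $\pi_0,\dots,\pi_s$ are nested. The cells of $\pi_s$ are the *leaves*.

### 2.4 The pooled tree estimator

A single leaf may be too light to estimate its mean label accurately, so nearby leaves must be pooled. To find them, the curator estimates the displacement of each cell from its parent.

Let $\operatorname{sq}(z)=\operatorname{sign}\sin(2\pi z)$. Its autocorrelation at lag $z$ is $1-4|z|$ for $|z|\le1/2$. Hence, for $\tau$ uniform on $[0,1]$,

$$\mathbb E\big[\operatorname{sq}(z+\tau)\operatorname{sq}(z'+\tau+\tfrac14)\big]=4(z-z')\qquad\text{if }|z-z'|\le\tfrac14.\tag{3}$$

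Put $\nu_l=(2^{-l}h)^d/(2A)$, with $A$ as in Assumption 3.2 below. Every histogram uses fresh users, and all counts are rounded up.

> **Algorithm 1: Pooled tree.** Output the pointwise median of $\ell^2$ independent runs. Each run draws a tree as in Section 2.3 and does the following.
>
> 1. **Masses.** For each $l$, let $\widehat{\mathrm P}(b)$, $b\in\pi_l$, be the median of $\ell^4$ histograms of $1$, each from $\ell^4/(\varepsilon\nu_s)^2$ users. *Retain* $b$ if $\widehat{\mathrm P}(b)\ge3\nu_l/4$ and its parent, if any, is retained.
> 2. **Displacements.** For each $l\ge1$, a *trial* draws $g$ uniformly from $\{\pm1\}^{D'}$ and $\tau$ uniformly from $[0,1]$. With $z(X)=\langle g,u(X)\rangle/(\ell t_l)$, it forms a histogram $H$ of $\operatorname{sq}(z(X)+\tau)$ on $\pi_l$ and a histogram $H'$ of $\operatorname{sq}(z(X)+\tau+\frac14)$ on $\pi_{l-1}$. Each uses $9/(\varepsilon\nu_l)^2$ users. For a retained $b$ with parent $b'$, the trial returns
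> $$\frac{\ell t_l}{4}\cdot\frac{H_bH'_{b'}}{\widehat{\mathrm P}(b)\widehat{\mathrm P}(b')}\;g.\tag{4}$$
> Take the coordinatewise median of $\ell^4$ averages, each of $\ell^64^{s-l}$ trials. For a retained leaf $b$, let $\hat c_b$ be the sum of these medians along its path from level $0$.
> 3. **Labels.** Form histograms of $Y$ and of $1$ on $\pi_s$, each from $n/\ell^3$ users.
> 4. **Prediction at $x$.** If the leaf $b(x)$ containing $x$ is not retained, predict $0$. Otherwise let $U$ be the union of the retained leaves $b$ in the level-$0$ cell of $x$ with $\|\hat c_b-\hat c_{b(x)}\|_\infty\le9t_s$. Sum the two histograms of step 3 over $U$ and output their clipped ratio.

## 3 Theoretical results

Section 3.1 records the privacy guarantee. Section 3.2 gives the minimax rate in $\ell_p^D$, and Section 3.3 treats general norms.

### 3.1 Privacy guarantee

**Proposition 3.1.** *Algorithm 1 is a one-round $\varepsilon$-LDP protocol.*

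Indeed, each user applies (1) once, to a vector of $\ell_1$-sensitivity at most $2$, and no query depends on another report.

### 3.2 Minimax convergence rate in $\ell_p^D$

**Assumption 3.2.** The support $S$ has diameter at most $1$, and $|f^*(x)-f^*(y)|\le\|x-y\|^\alpha$ on $S$. The design is called

- *standard* if $\mathrm P(B(x,r))\ge r^d/A$ for all $x\in S$ and $0<r\le1$;
- *doubling* if $\mathrm P(B(x,r'))\le A(r'/r)^d\,\mathrm P(B(x,r))$ for all $x\in S$ and $0<r\le r'$.

Doubling designs are standard. Both conditions are common ways to express intrinsic dimension; see for instance [13]. We always assume $\dim\mathcal X\ge d$ and $A\ge A_0(d)$, where $A_0(d)$ is a sufficiently large constant.

**Theorem 3.3.** *Let $2<p\le\infty$, $d\le D\le\infty$ and $0\le m\le m_*$. Consider the distributions satisfying Assumption 3.2 with a standard design in the unit ball of $\ell_p^D$. Put*

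$$\Xi_{\rm amb}=\Big(\frac{D^{d(1/2-1/p)}}{N}\Big)^{\frac{\alpha}{\alpha+d}}\vee\Big(\frac{D^{d(1-2/p)}}{N}\Big)^{\frac\alpha d},$$

$$\Xi_{\rm pub}=\big(N\bar m^{p/2-1}\big)^{-\frac{2\alpha}{2\alpha+d+pd/2}}\vee\big(N\bar m^{p-2}\big)^{-\frac{2\alpha}{pd}},$$

*where $\Xi_{\rm pub}=\bar m^{-2\alpha/d}$ if $p=\infty$. Let $\Xi=\Xi_{\rm amb}\wedge\Xi_{\rm pub}$. Then, for every $\gamma>0$,*

$$c_\gamma N^{-\gamma}\,\Xi\ \le\ \mathcal M\ \le\ C(\log N)^C\,\Xi .$$

*The constants depend only on $p,\alpha,d,A$, and $c_\gamma$ also on $\gamma$.*

To interpret the rate, for $h\le\bar m^{-1/d}$ define

$$V_h=D^{d(1/2-1/p)}\wedge(\bar mh^d)^{1-p/2},\qquad \mathsf N(h)=V_hh^{-2\alpha-2d}\vee V_h^2h^{-2d},\tag{5}$$

with $V_h=D^{d/2}$ if $p=\infty$. Risk $h^{2\alpha}$ costs $N\approx\mathsf N(h)$. A partition fixed in advance breaks a neighborhood of radius $h$ into about $V_h$ pieces. The first term of $\mathsf N$ pays for the noise added over these pieces, and the second pays for detecting each piece. Public points help by reducing $V_h$.

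For $p<\infty$ and $D=\infty$, every polynomial amount of public data therefore gives a polynomial gain. For example, if $p=4$, $\alpha=1$ and $d=2$, then $\Xi=(N\bar m)^{-1/4}$ for all $m\le N^{1/3}$. In the sup norm, $\Xi=\bar m^{-2\alpha/d}$ as long as $N\le D^d$, so moderate ambient dimensions already make the public sample the bottleneck.

### 3.3 Necessity of public data in a general norm

**Theorem 3.4.** *Let $\mathcal X$ be a separable Banach space and $0\le m\le m_*$. Consider the distributions satisfying Assumption 3.2 with a doubling design, whose location in $\mathcal X$ is unknown. With constants depending only on $\mathcal X,\alpha,d,A$, we have $\rho_N\lesssim\mathcal M\lesssim\bar m^{-2\alpha/d}$. Moreover, exactly one of the following cases holds.*

**(I)** *$\mathcal X$ embeds uniformly. Then $\mathcal M\asymp\rho_N$ for every such $m$, including $m=0$.*

**(II)** *The unit ball of $\mathcal X$ embeds uniformly, but $\mathcal X$ does not. Then $\mathcal M^{\rm int}\asymp1$ for $m=0$, and $\mathcal M\to0$ as $N\to\infty$ for $m=1$. However,*

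$$\mathcal M/\rho_N\to\infty\qquad\text{whenever }N\to\infty\text{ and }m/m_*\to0 .$$

**(III)** *The unit ball of $\mathcal X$ does not embed uniformly. Then $\mathcal M\asymp\mathcal M^{\rm int}\asymp\bar m^{-2\alpha/d}$.*

The number of public points needed for the rate $\rho_N$ in one round is thus either $0$ or of order $m_*$. No norm lies in between. By classical results [1; 7, Chapters 8–9], $\ell_p$ is of type (I) for $1\le p\le2$ and of type (II) for $2<p<\infty$, while $c_0$ is of type (III). Every fixed finite-dimensional space is of type (I), which explains why fixed-dimensional analyses do not detect the effect. In type (III), the scheme of [16], a public partition with private cell averages, is rate optimal among all protocols when the partition is that of Lemma A.1.

We now relate these results to earlier work. The rates in [8, 10, 15, 16] treat the ambient dimension as a constant. Györfi, Kroll and Walk [11] use Voronoi cells of prototypes for private classification in metric spaces, and Lemma A.1 is a regression version of that idea. Andoni, Krauthgamer and Razenshteyn [4] showed that sketchability of a norm is governed by embeddability. Theorem 3.4 is a statistical relative of their theorem. To our knowledge, the lower bounds on the public sample size and the rate of Theorem 3.3 are new.

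Several tools are borrowed. The tree uses exponential shifts [18], max-stability [3], locality-sensitive hashing under LDP [19], and parent-to-child displacements as in metric compression [12]. The exponent $p/2-1$ is that of the Mazur map, which [6] uses for near neighbor search. Private kernel sums by random features appear in [22]. The lower bounds use the duality between embeddings and Poincaré inequalities [4, 21], Markov chain smoothing in the spirit of [5], and Fourier analysis on a discrete torus as in [17, 20].

## 4 Conclusion

Whether a locally private partition needs public data is a geometric property of the feature space. In spaces that embed uniformly into Hilbert space, one round attains the classical rate without public data. In all other Banach spaces, one-round protocols need the threshold suggested by [16]. In $\ell_p^D$ with $p>2$, the trade-off below this threshold is given by Theorem 3.3.

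## 5 Limitations

Theorem 3.3 is sharp only up to $N^{o(1)}$ and concerns one-round protocols. We assume $\alpha,\varepsilon\le1$, an integer $d$, and known $\alpha,d,A$. Our design classes differ from the bounded-density class of [16], and our hard designs are finitely supported rather than smooth manifolds. Algorithm 1 has quasi-polynomially many cells and is not offered as a practical method.

# Appendix

Appendix A states the intermediate results. Appendix B derives the theorems from them and then proves them.

## A Error analysis

### A.1 Upper bounds

All three protocols below use one round and ignore the public labels.

**Lemma A.1 (Public partition).** *For standard designs and $m\le m_*$, $\mathcal M\lesssim\bar m^{-2\alpha/d}$, with a constant independent of $\mathcal X$.*

**Lemma A.2 (Kernel smoothing).** *Consider doubling designs.*

*(a) If some Hilbert-valued map satisfies $\|\Psi(x)-\Psi(y)\|^2\asymp\|x-y\|^{1/2}$ on $\mathcal X$, then $\mathcal M\lesssim\rho_N$ for $m=0$.*

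*(b) If the unit ball embeds uniformly, then $\mathcal M\to0$ as $N\to\infty$ for $m=1$.*

**Lemma A.3 (Pooled tree).** *In the setting of Theorem 3.3 there is a constant $C$ with the following property. If $N\ge C$, $h\le\bar m^{-1/d}$ and $N\ge\ell^C\mathsf N(h)$, then Algorithm 1 uses at most $n$ users and has risk $O(\ell^{10}h^{2\alpha})$.*

### A.2 Lower bounds

The lower bounds rest on pairs of distributions that are far apart but look alike to any channel fixed in advance.

**Definition A.4.** An *$(M,\delta,\eta,\Lambda)$-decoy* is a random pair $\omega=(\mu_+,\mu_-)$, taking finitely many values, of finitely supported probability measures on $B(0,\Lambda)$ with two properties.

1. Each of $\mu_\pm$ is a uniform mixture of $M$ components. Each component lies within $\delta$ of a center, and the $2M$ centers have mutual distances in $[1,2M]$.
2. Every map $\phi$ into the unit ball of a Hilbert space satisfies $\mathbb E\big\|\int\phi\,d(\mu_+-\mu_-)\big\|^2\le\eta$.

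**Lemma A.5 (Embeddings or decoys).**

*(a) If $\mathcal X$ embeds uniformly, it admits a map as in Lemma A.2(a).*

*(b) Otherwise, for all $\delta,\eta>0$, it has a $(1,\delta,\eta,\Lambda)$-decoy for some $\Lambda$.*

*(c) If the unit ball does not embed uniformly, $\Lambda$ can be chosen independently of $\delta$ and $\eta$.*

**Lemma A.6 (Decoys in $\ell_p^D$).** *For positive integers $q,k,T$ with $2qk\le D$, the space $\ell_p^D$ has a decoy with*

$$M=2^{q-1},\qquad \delta=(qk)^{1/p}/T,\qquad \eta=4(T^2/k)^q,\qquad \Lambda=(2qk)^{1/p}.$$

**Lemma A.7 (From decoys to risk).** *Suppose that $\mathcal X$ has an $(M,\delta,\eta,\Lambda)$-decoy. Let $k_1,k_2,k_3$ be positive integers with $k_1^d\ge2m$ and $100dk_3\delta\le1$, and with either $k_2\ge\Lambda$ or $k_1=1$. Put $K=(k_1k_2)^d$ and $V=k_3^d$. For a small absolute constant $c_*$, assume one of the following:*

*(a) the protocol has one round and $NK^{-2-2\alpha/d}(\eta+1/V)\le c_*$;*

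*(b) the protocol has one round and $N(KV)^{-2}+V^2\eta\le c_*$;*

*(c) the protocol is arbitrary and $n^2/V+ne^n\sqrt\eta\le c_*$.*

*Then its worst-case risk over standard designs is at least $cK^{-2\alpha/d}/\log^2(2KV)$. If $M=1$, its worst-case risk over doubling designs is at least $cK^{-2\alpha/d}$. Here $c=c(d,M)>0$. If $k_2\ge\Lambda$, the hard designs lie in the unit ball.*

## B Proofs

### B.1 Proof of Theorem 3.4

The general upper bound is Lemma A.1. For a unit vector $x$, the pair of point masses at $0$ and $x$ is a $(1,0,4,1)$-decoy. Lemma A.7(a) with $k_2=k_3=1$ and $k_1=\lceil Cm_*^{1/d}\rceil$ gives

$$\mathcal M\gtrsim\rho_N.\tag{6}$$

The constant here is independent of $\mathcal X$, and the hard designs lie in the unit ball.

**Case (I).** Combine (6) with Lemmas A.5(a) and A.2(a).

**Case (III).** Take $\Lambda$ from Lemma A.5(c), $k_1=\lceil(2\bar m)^{1/d}\rceil$ and $k_2=\lceil\Lambda\rceil$. Given $n$, choose $k_3$ large and then $\delta,\eta$ small. Lemma A.7(c) gives $\mathcal M^{\rm int}\gtrsim\bar m^{-2\alpha/d}$.

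**Case (II).** For $m=0$, argue as in case (III) with $k_1=k_2=1$ and Lemma A.5(b). For $m=1$, use Lemma A.2(b).

For the last claim, fix any $k_3$, and choose a decoy with $100dk_3\delta\le1$ and $\eta\le1/V$. Set

$$k_2=\lceil\Lambda\rceil,\qquad k_1=\big\lceil Ck_2^{-1}(N/V)^{1/(2\alpha+2d)}\big\rceil,$$

with $C$ a large absolute constant. If $N\to\infty$ and $m/m_*\to0$, then eventually $k_1^d\ge2m$. Lemma A.7(a) yields $\liminf\mathcal M/\rho_N\ge cV^{\alpha/(\alpha+d)}$, where $c$ does not depend on $V$. Since $V$ is arbitrary, the claim follows. ∎

### B.2 Proof of Theorem 3.3

Let $h_0$ be the largest $h\le\bar m^{-1/d}$ with $\mathsf N(h)\ge N$. Solving each branch of (5) gives $h_0^{2\alpha}=\Xi$. For $p<\infty$, this uses $\mathsf N(\bar m^{-1/d})\le N$, which holds because $\bar m\le m_*$. Since $V_h\ge1$, we also have $\Xi\ge\rho_N$.

**Upper bound.** We may assume that $N$ is large. Let $h=\ell^Ch_0$. If $h>\bar m^{-1/d}$, apply Lemma A.1. Otherwise $\mathsf N(h)\le\ell^{-2dC}\mathsf N(h_0)=\ell^{-2dC}N$, and Lemma A.3 applies.

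**Lower bound.** For $p=\infty$, replace $D$ by $D\wedge N$ in (5). This does not change $h_0$. In all cases, $V_0:=V_{h_0}\le N^{d/2}$. Fix $\gamma\in(0,1)$ and put

$$\beta=\tfrac12-\tfrac1p,\qquad q=\lceil2d/\gamma\rceil,\qquad k=\big\lfloor V_0^{1/(\beta d)}/(2q)\big\rfloor .$$

If $k$ is below a large constant, then $V_0\lesssim1$. Hence $\Xi\lesssim\rho_N$, and (6) suffices.

Otherwise apply Lemma A.6 with $T=\lfloor k^{1/2-\gamma\beta}\rfloor$. By (5), $2qk\le D$ and $\Lambda\le1/(\bar m^{1/d}h_0)$. Take $k_3=\lfloor1/(100d\delta)\rfloor$. Then

$$V\asymp k^{(1-\gamma)\beta d}\asymp V_0^{1-\gamma},\qquad \eta\le4k^{-4\beta d}.$$

For large $k$, this gives $k_3\ge1$, $V^2\eta\le c_*/2$ and $\eta\le1/V$. Now choose

$$k_1=\lceil(2\bar m)^{1/d}\rceil,\qquad k_2=\big\lceil CV_0^{\gamma/d}/(\bar m^{1/d}h_0)\big\rceil\ge\Lambda .$$

Then $K\asymp C^dV_0^\gamma h_0^{-d}$ and $KV\gtrsim C^dV_0h_0^{-d}$.

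Recall that $N\le\mathsf N(h_0)$, and let $C$ be large. If $N\le V_0h_0^{-2\alpha-2d}$, condition (a) of Lemma A.7 holds. If $N\le V_0^2h_0^{-2d}$, condition (b) holds. In either case,

$$\mathcal M\gtrsim h_0^{2\alpha}V_0^{-2\alpha\gamma/d}\ell^{-2}\ge\Xi N^{-\gamma}\ell^{-2}.$$

Replacing $\gamma$ by $\gamma/2$ absorbs the logarithm. ∎

### B.3 Proofs of the upper bounds in Appendix A

**Proof of Lemma A.1.** For $m=0$, predict $0$. Otherwise let $h=m^{-1/d}$, and choose a maximal set of public covariates with mutual distances greater than $h$. Each cell $b$ of its Voronoi partition contains a ball of radius $h/2$ centered in $S$. So $\mathrm P(b)\gtrsim1/m$, and there are $O(m)$ cells.

Use half of the users for a histogram of $Y$ and half for a histogram of $1$, and output the clipped ratios. By (2), the integrated squared error in estimating the cell averages is at most a constant times

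$$\sum_b\frac1{N\mathrm P(b)}\lesssim \frac{m^2}N\le m^{-2\alpha/d}.$$

Let $r(x)$ be the distance from $x$ to the public sample. The cell average is the best constant approximation on each cell. Comparing it with the value of $f^*$ at the center bounds the approximation error by $\mathbb E(h+r(X))^{2\alpha}$. This is $O(m^{-2\alpha/d})$, because $\mathbb P(r(X)>r)\le e^{-mr^d/A}$. ∎

**Proof of Lemma A.2.** For a continuous Hilbert-valued map $\Theta$, the kernel $\kappa(x,y)=e^{-\|\Theta(x)-\Theta(y)\|^2}$ is positive definite. By separability, $\kappa(x,y)=\langle\phi(x),\phi(y)\rangle$ for unit vectors $\phi(x)\in\ell_2$.

Give user $i$ an independent standard Gaussian sequence $g_i$ from the shared randomness. She sends

$$Z_i=Y_i\operatorname{sign}\langle g_i,\phi(X_i)\rangle+2\xi_i/\varepsilon .$$

Then $\sqrt{\pi/2}\,\langle g_i,\phi(x)\rangle Z_i$ has mean $\mathbb E[Y\kappa(x,X)]$ and variance $O(\varepsilon^{-2})$. Let half of the users replace $Y_i$ by $1$, and put $w(x)=\int\kappa(x,y)\,d\mathrm P(y)$. By (2), the clipped ratio of the two averages has mean squared error at $x\in S$ at most a constant times

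$$\Big(\frac1{w(x)}\int\kappa(x,y)\|x-y\|^\alpha d\mathrm P(y)\Big)^2+\frac1{Nw(x)^2}.\tag{7}$$

(a) Take $\Theta=h^{-1/4}\Psi$ with $h=N^{-1/(2\alpha+2d)}$. Then $w(x)\gtrsim\mathrm P(B(x,h))\gtrsim h^d$. Split the integral into dyadic annuli. By doubling, the quantity in parentheses is at most a constant times $h^\alpha\sum_{j\ge0}2^{j(\alpha+d)}e^{-c2^{j/2}}$. Hence (7) is $O(\rho_N)$.

(b) The public covariate $x_0$ satisfies $S\subset B(x_0,1)$. Let $\Phi$ be a fixed uniform embedding of the unit ball, translated to this ball. Given $\zeta>0$, choose $a>0$ and $r\in(0,1]$ so that $\Phi$ sends distances at least $\zeta$ to at least $2a$, and distances at most $r$ to at most $a$.

Take $\Theta=t\Phi$. Then $w(x)\ge e^{-t^2a^2}r^d/A$, while points at distance at least $\zeta$ contribute at most $e^{-4t^2a^2}$ to the integral. For a large fixed $t$, (7) is at most $4\zeta^{2\alpha}+O_\zeta(1/N)$, uniformly over the class. Let $N\to\infty$ and then $\zeta\to0$. ∎

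**Proof of Lemma A.3.** Call a quantity *negligible* if it is $O(N^{-j})$ for every $j$. The hypotheses imply that $h\ge N^{-1/2}$, that $L^d\le\ell^{O(1)}V_h$, and that $D'$, $L$ and $1/\nu_s$ are polynomially bounded in $N$. In particular, $s\lesssim\ell$.

Since $d\ge1$, we have $4^{s-l}\nu_l^{-2}\le\nu_s^{-2}$. Steps 1 and 2 of all runs therefore use

$$O\big(\ell^{13}(\varepsilon\nu_s)^{-2}\big)\le\ell^{O(1)}\varepsilon^{-2}V_h^2h^{-2d}\le n/2$$

users. Step 3 uses $O(n/\ell)$ users in total.

*Step 1: public cells.* The centers form an $R$-cover of $S$, except with negligible probability. For $R\ge1$, the origin suffices. For $R<1$, the set $S$ has an $R/2$-net of size $O(m)$. The public sample misses each corresponding ball with probability at most $\exp(-\ell^{2d}/(2^dA))$.

Fix such a public sample. Except with negligible probability, all $\zeta_j\le\ell^2-1$, and then $\|y-v(y)\|\le\ell^2R$ on $S$.

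Given the winning center at $y$ and all other shifts, the winning margin stochastically dominates $R$ times a standard exponential variable, by memorylessness. So $v$ is constant on $B(y,h)$ with probability at least $1-2h/R\ge1-2/\ell^2$.

*Step 2: the encoding.* For fixed $x,y$ of norm at most $\ell^2R$, we claim that

$$\mathbb E\|\Gamma x-\Gamma y\|_2\lesssim L\|x-y\|,\tag{8}$$

$$\mathbb P\big(\|\Gamma x-\Gamma y\|_\infty>\ell\|x-y\|\big)\lesssim1/\ell,\tag{9}$$

$$\mathbb P\big(\|\Gamma x-\Gamma y\|_\infty<\|x-y\|/\ell-2h\big)\lesssim1/N.\tag{10}$$

These are trivial for $p=\infty$, so let $p<\infty$. Put $z=x-y$ and $a_j=|x_j|\vee|y_j|$. After thresholding, the $j$-th coordinates differ by at most $|z_j|e_j^{-1/p}\mathbf 1\{e_j<(a_j/h)^p\}$. Signed hashing preserves the expected squared Euclidean norm, and clipping is a contraction. Also, $\mathbb E[e_j^{-2/p}\mathbf 1\{e_j<t\}]\lesssim1\wedge t^{1-2/p}$. Hölder's inequality now gives

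$$\mathbb E\|\Gamma x-\Gamma y\|_2^2\lesssim\sum_jz_j^2\big(1\wedge(a_j/h)^{p-2}\big)\lesssim L^2\|z\|_p^2,$$

which proves (8).

The expected number of coordinates surviving in $x$ or $y$ is at most $2(\ell^2R/h)^p\le N^p$. Two of them therefore share a bucket with probability at most $1/N$.

For any $z\in\ell_p$, the variable $\max_j|z_j|e_j^{-1/p}$ has the law of $\|z\|_pe_1^{-1/p}$. Applied to $x$ and $y$, this shows that clipping acts with probability $O(1/N)$. Applied to $x-y$, it gives (9) and (10), because thresholding decreases each coordinate difference by an amount in $[0,2h]$.

*Step 3: heavy points.* Two points with the same center are separated by the level-$l$ grid with conditional probability at most $\|G(u(y)-u(y'))\|_1/t_l$. If $\|y-y'\|\le2^{-l}h$, then (8) bounds the mean of this quantity by $O(k/\ell^4)=O(\ell^{-2})$.

Call $y\in S$ *heavy* if, for every $l$, its level-$l$ cell has mass at least $\nu_l$. The ball $B(y,2^{-l}h)$ has mass at least $2\nu_l$. By Markov's inequality and a union bound over levels, each fixed $y\in S$ is heavy with probability $1-O(1/\ell)$.

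Fix a test point $x\in S$. Let $F$ be the set of heavy $y\in B(x,h)$ that share the level-$0$ cell of $x$ and satisfy $\|u(y)-u(x)\|_\infty\le\ell h$. Applying Markov's inequality again, with (9) and (10), the following hold with probability $1-O(1/\ell)$:

- $x$ is heavy and $\mathrm P(F)\ge h^d/(2A)$;
- outside a set of mass $\ell/N$, every $y$ in the level-$0$ cell of $x$ satisfies
$$\|x-y\|\le\ell\big(\|u(x)-u(y)\|_\infty+2h\big).\tag{11}$$

*Step 4: cell diameters.* Call $(y,y')$ *bad* if, for some $l$, the two points share a level-$l$ cell although $\|u(y)-u(y')\|_2>2t_l$. A standard Gaussian lies in $[-\frac12,\frac12]$ with probability below $1/2$. So a fixed pair is bad with probability at most $(s+1)2^{-k}$.

With probability $1-o(1)$, the bad pairs thus have $(\mathrm P+\delta_x)\otimes\mathrm P$-measure at most $2^{-k/2}$. Call $y$ *regular* if its bad partners have mass at most $2^{-k/4}$. Then $x$ is regular, and the irregular points have negligible mass.

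Let $c_b=\mathbb E[u(X)\mid X\in b]$. Recall that $\|u\|_\infty\le N$. For cells of mass at least $\nu_s/2$, bad pairs contribute negligibly to these averages. Consequently,

$$\|c_b-c_{b'}\|_\infty\le5t_l\ \text{ for }b\in\pi_l\text{ with parent }b',\qquad \|u(y)-c_b\|_\infty\le3t_s\ \text{ for regular }y\text{ in a leaf }b.\tag{12}$$

*Step 5: private estimates.* With probability $1-o(1)$, all entries of $G$ are at most $N$ in absolute value. There are then $e^{O(\ell^3)}$ cells.

A median of $\ell^4$ independent estimates is within two standard deviations of their common mean, except with probability $e^{-c\ell^4}$. We may therefore take union bounds over all cells and coordinates. In particular, all estimated masses have error $O(\nu_s/\ell^2)$. Hence the leaves of heavy points are retained, and retained cells of level $l$ have mass at least $\nu_l/2$.

Consider (4) for a retained $b$, first with the true masses in the denominator. Pairs in $b\times b'$ that are not bad satisfy $\|u(y)-u(y')\|_2\le4t_l$. For such a pair, Hoeffding's inequality shows that $|z(y)-z(y')|>1/4$ has negligible probability. The two histograms are independent and unbiased given $(g,\tau)$. So (3) and $\mathbb E[gg^\top]=I$ show that the trial has mean $c_b-c_{b'}$, up to a negligible error.

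Both histogram entries have conditional variance at most $\nu_l^2$, so each coordinate of the trial has second moment $O(\ell^2t_l^2)$. Each average of trials thus has standard deviation $O(t_s/\ell^2)$.

Passing to the estimated masses multiplies the result by $1+O(2^{l-s}/\ell^2)$. By (12), this adds an error $O(t_s/\ell^2)$. Summing over the $s\lesssim\ell$ levels, with probability $1-o(1)$ every retained leaf $b$, with level-$0$ ancestor $b_0$, satisfies

$$\|\hat c_b-(c_b-c_{b_0})\|_\infty\le t_s.\tag{13}$$

*Step 6: pooling.* Note that $\ell h\le t_s\le\ell^4h$. By (12) and (13), $U$ contains every regular point of $F$. Thus $\mathrm P(U)\gtrsim h^d$.

Conversely, a regular $y\in U$ has $\|u(y)-u(x)\|_\infty\le17t_s$. By (11), the average of $f^*$ over $U$ differs from $f^*(x)$ by

$$O\big(\ell^5h^\alpha+\ell/(Nh^d)\big)=O(\ell^5h^\alpha).$$

The set $U$ has at most $2\mathrm P(U)/\nu_s$ leaves and is independent of the label histograms. By (2), the clipped ratio estimates this average with mean squared error

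$$O\Big(\frac{\ell^3}{N\nu_sh^d}\Big)\le\ell^{O(1)}\frac{V_hh^{-2d}}N\le\frac{h^{2\alpha}}\ell .$$

One run therefore has error $O(\ell^5h^\alpha)$ at $x$ with probability $1-o(1)$, uniformly in $x\in S$. Given the public sample, the runs are independent, so their median fails with negligible probability. Integrating over $x$ completes the proof. ∎

### B.4 Proofs of the lower bounds in Appendix A

**Proof of Lemma A.5.** We first prove a claim.

*Claim.* Suppose that, for some $\delta,\eta>0$, no decoy with $M=1$ and parameters $\delta,\eta$ is supported in $\mathcal C\subset\mathcal X$. Let $t=\delta\sqrt\eta/8$. Then there is a map $\Phi$ from $\mathcal C$ into a Hilbert unit ball such that

$$\|\Phi(x)-\Phi(y)\|^2\le\|x-y\|/t\ \text{ always},\qquad \|\Phi(x)-\Phi(y)\|^2\ge\eta/4\ \text{ if }1\le\|x-y\|\le2.\tag{14}$$

These conditions are affine in the Gram kernel of $\Phi$. Positive semidefinite kernels with diagonal at most $1$ form a convex set that is compact for pointwise convergence. So we may assume that $\mathcal C$ is finite.

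By the minimax theorem, it suffices to satisfy averaged constraints. Let $\pi$ be a symmetric probability measure on pairs of distinct points, and let $\pi'$ be a probability measure on pairs at distance in $[1,2]$. We need one map $\psi$ into the unit ball with

$$\mathbb E_\pi\frac{\|\psi(x)-\psi(y)\|^2}{\|x-y\|}\le\frac1t,\qquad \mathbb E_{\pi'}\|\psi(x)-\psi(y)\|^2\ge\frac\eta4.\tag{15}$$

Let $\pi_1$ be the marginal of $\pi$. Consider the continuous-time Markov chain that jumps from $x$ to $y$ at rate $\pi(x,y)/(\pi_1(x)\|x-y\|)$. Points with $\pi_1(x)=0$ do not move. The chain is reversible with respect to $\pi_1$. Its expected speed is at most $1$, so its expected displacement at time $t$ is at most $t$.

Draw $(x_+,x_-)$ from $\pi'$. Let $\mu_\pm$ be the law at time $t$ started from $x_\pm$, with the mass outside $B(x_\pm,\delta)$ moved to $x_\pm$. The moved mass is at most $t/\delta$. Since this pair is not a decoy, some $\phi$ bounded by $1$ has $\mathbb E\|\int\phi\,d(\mu_+-\mu_-)\|^2>\eta$.

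Let $\psi=e^{t\mathcal L}\phi$, where $\mathcal L$ is the generator. The triangle inequality gives

$$\big(\mathbb E_{\pi'}\|\psi(x)-\psi(y)\|^2\big)^{1/2}\ge\sqrt\eta-4t/\delta=\sqrt\eta/2 .$$

The first quantity in (15) equals $2\langle\psi,-\mathcal L\psi\rangle_{\pi_1}$. By the spectral theorem, it is at most $2\sup_{\lambda\ge0}\lambda e^{-2t\lambda}\le1/t$. This proves the claim.

If the hypothesis of the claim holds for $\mathcal C=\mathcal X$, let $\Psi(x)$ be the function $\lambda\mapsto\Phi(x/\lambda)-\Phi(0)$, viewed in the vector-valued space $L_2((0,\infty),\lambda^{-1/2}d\lambda)$. Integrating (14), together with $\|\Phi\|\le1$, gives $\|\Psi(x)-\Psi(y)\|^2\asymp\|x-y\|^{1/2}$. In particular $\mathcal X$ embeds uniformly, which proves (b).

For (a), compose a uniform embedding with the feature map of the Gaussian kernel. The result $\phi$ has unit norm, is uniformly continuous, and sends distances at least $1$ to at least some $c>0$. For small $\delta$, every pair satisfying property 1 with $M=1$ has $\|\int\phi\,d(\mu_+-\mu_-)\|\ge c/2$. So the hypothesis of the claim holds with $\eta=c^2/5$, and $\Psi$ exists.

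For (c), suppose that the hypothesis holds for every $\mathcal C=B(0,2^j)$, $j\ge0$, and let $\Phi_j$ be the resulting maps. Then $x\mapsto(2^{-j}\Phi_j(2^jx))_{j\ge0}$ is a uniform embedding of the unit ball. If there is no such embedding, some $B(0,2^j)$ therefore supports decoys for all $\delta,\eta$. ∎

**Proof of Lemma A.6.** Place the cycle $\mathbb Z_{4T}$ on the boundary of $[0,1]^2$ with spacing $1/T$, starting at a corner. Antipodal points are at sup-norm distance $1$. This maps $\mathbb Z_{4T}^{qk}$ into $[0,1]^{2qk}$.

Split the $qk$ cycles into $q$ groups of size $k$. Draw $c$ uniformly from $\mathbb Z_{4T}^{qk}$ and an index $j_i$ uniformly from each group, independently. Let $\mu_+$ and $\mu_-$ be the laws of

$$c+2T\sum_{i\le q}\sigma_i\mathbf e_{j_i}+\chi .$$

Here $\chi$ is uniform on $\{0,1\}^{qk}$. The vector $\sigma\in\{0,1\}^q$ is uniform with even weight for $\mu_+$, and with odd weight for $\mu_-$. The centers, given by $\chi=0$, have mutual distances in $[1,2q]\subset[1,2M]$. The values of $\delta$ and $\Lambda$ are immediate.

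Parseval's identity in $c$ gives

$$\mathbb E_c\Big\|\int\phi\,d(\mu_+-\mu_-)\Big\|^2=4\sum_\xi\|\hat\phi(\xi)\|^2\prod_{i\le q}\mathbf 1\{\xi_{j_i}\text{ odd}\}\prod_{j\le qk}\cos^2\frac{\pi\xi_j}{4T}.$$

For odd $\xi_j$, the squared cosine is at most $e^{-1/(2T^2)}$. After averaging over $j_i$, a group with $r$ odd entries thus contributes a factor at most $(r/k)e^{-r/(2T^2)}\le T^2/k$. Since $\sum_\xi\|\hat\phi(\xi)\|^2\le1$, the lemma follows. ∎

**Proof of Lemma A.7.**

*Step 1: the prior.* By Auerbach's lemma, there are $y_1,\dots,y_d\in\mathcal X$ with $\|t\|_\infty\le\|\sum t_jy_j\|\le d\|t\|_\infty$. Let

$$\mathcal G_k=\Big\{\sum_jt_jy_j:\ t\in\{0,\dots,k-1\}^d\Big\}.$$

For $w=(w_1,w_2,w_3)\in\mathcal G_{k_1}\times\mathcal G_{k_2}\times\mathcal G_{k_3}$, call $w_1$ the *block*, $(w_1,w_2)$ the *cell* and $w_3$ the *site*.

Each block receives an independent copy of the decoy, and each cell an independent uniform sign $\theta$. For each $w$ and each *side* $\sigma=\pm$, draw $z_{w,\sigma}$ independently from the measure $\mu_\sigma$ of its block. Define the atom

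$$X_{w,\sigma}=h\Big(100dMk_2\,w_1+10M\,w_2+\frac{w_3}{10dk_3}+z_{w,\sigma}\Big).$$

Each atom has mass $\nu=1/(2KV)$. Its label $Y\in\{\pm1\}$ has mean $\sigma\theta a$, where $a=h^\alpha/4$. For a small $c=c(d,M)$, take $h=c/(k_1k_2)$ for the doubling statement, and $h=c/(k_1k_2\log(2KV))$ for the standard one.

*Step 2: the assumptions.* Measure distances in units of $h$.

- A cell has diameter at most $3M$, and its two sides are at least $1/2$ apart.
- Atoms in different cells of one block are at distance $10M\|w_2-w_2'\|\pm3M$.
- Atoms in different blocks are at distance $100dMk_2\|w_1-w_1'\|\pm13dMk_2$.

Thus $f^*$ is Hölder, and $S$ has diameter $O(hk_1k_2)\le1$ in the original units. If $k_2\ge\Lambda$, it also lies in the unit ball.

Let $x$ be an atom. For $r\ge3M$, the ball $B(x,hr)$ contains, and meets, $\asymp K\wedge r^d$ cells. For $r<3M$, it meets only the cell of $x$.

Suppose $M=1$. Since $100dk_3\delta\le1$, atoms on the same side of a cell are at distance $\asymp h\|w_3-w_3'\|/k_3$. Atoms of the opposite side in $B(x,hr)$ lie within $2hr$ of one of them, so they change the count by at most a constant factor. Hence

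$$\mathrm P(B(x,hr))\asymp1\wedge\frac{(r+1/k_3)^d}K\qquad\text{for all }r>0 .$$

The design is therefore doubling with a constant $A_0(d)$.

For general $M$ and $r<3M$, consider the $j\gtrsim V\wedge(1+k_3r)^d$ sites with $\|w_3'-w_3\|\le k_3r$. The atom at such a site, on the side of $x$, lies in $B(x,hr)$ if it comes from the same mixture component as $x$. For the other sites, these events are independent with probability $1/M$.

With probability at least $0.99$, simultaneously for all $x$ and $r$, there are $\gtrsim j/\log(2KV)$ such atoms. For $j\ge C\log(2KV)$, this follows from Chernoff's inequality and a union bound over at most $2KV^2$ sets. For smaller $j$, the atom $x$ itself suffices.

On this event, $\mathrm P(B(x,hr))\gtrsim r^d/(K\log(2KV))$ whenever $hr\le\operatorname{diam}S$. For small $c$, this bound is at least $(hr)^d$, so the design is standard.

*Step 3: reduction to testing.* Clip the estimator to $[-a,a]$. Fix an atom index, and let $X^*$, $\theta$ and $\omega$ be its atom, the sign of its cell and the decoy of its block. The public sample misses this block with probability at least $1-m/k_1^d\ge1/2$.

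Condition on that event, the public sample, the shared randomness, the other blocks and all other signs. The protocol is now fixed, while $\theta$, $\omega$ and the atoms of the block keep their prior law.

Let $Z$ be the transcript, and let $\Delta$ be the total variation distance between the laws of $(Z,X^*)$ under $\theta=\pm1$. The two-point inequality bounds the mean squared error at $X^*$ below by $a^2(1-\Delta)$.

We show below that $\Delta\le1/2$. Averaging over atom indices then gives Bayes risk at least $a^2/4$. Designs outside the class contribute at most $0.04a^2$, so the worst-case risk is at least $a^2/5$, as required.

For a one-round protocol, let $\lambda_i$ be the output law of user $i$ on a fixed reference record. Her channel has a density $R_i(\cdot\mid x,y)$ with respect to $\lambda_i$, with $R_i\ge e^{-1}$ and $|R_i-1|\le2\varepsilon$.

*Step 4: condition (a).* Reveal all atoms; their law does not depend on $\theta$. Put $\phi_i(x)=R_i(\cdot\mid x,1)-R_i(\cdot\mid x,-1)$, which has norm at most $4\varepsilon$ in $L_2(\lambda_i)$. The densities of message $i$ under $\theta=\pm1$ differ by

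$$\frac a{2K}\cdot\frac1V\sum_{w_3}\big(\phi_i(X_{w,+})-\phi_i(X_{w,-})\big).\tag{16}$$

Given $\omega$, the average in (16) has variance $O(\varepsilon^2/V)$. Its mean is $\int\bar\phi_i\,d(\mu_+-\mu_-)$, where $\bar\phi_i$ is a fixed map, obtained by averaging over sites, of norm at most $4\varepsilon$.

Given the atoms and $\theta$, the messages are independent. Bound each Kullback–Leibler divergence by the $\chi^2$-divergence, apply the decoy property, and use Pinsker's inequality. This gives $\Delta^2\lesssim Na^2K^{-2}(\eta+1/V)$. Since $a\le K^{-\alpha/d}$, we get $\Delta\le1/2$.

*Step 5: resampling the test atom.* Let $\Delta_1$ bound the total variation change in the law of $Z$ when one atom is moved and everything else is fixed. Let $\Delta_2$ be the mean over $\omega$ of the distance between the laws of $Z$ given $(\omega,\theta=\pm1)$.

Generate the transcript with $X^*$ replaced by a conditionally independent copy. This costs at most $\Delta_1$ under each sign. Given $(\omega,\theta)$, the new transcript has the law of $Z$ and is independent of $X^*$, whose law does not depend on $\theta$. Hence

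$$\Delta\le2\Delta_1+\Delta_2.\tag{17}$$

*Step 6: condition (b).* Fix all atoms but one, and fix the label mean of the remaining atom. As a function of its displacement $z$, the density of message $i$ is $p_i+\nu\psi_i(z)$. Here $1+\psi_i(z)$ is the channel density at that atom, averaged over its label. Thus $p_i\ge e^{-1}$ is a probability density, $\int\psi_i(z)\,d\lambda_i=0$ and $|\psi_i|\le2\varepsilon$.

Take likelihood ratios with respect to $\bigotimes_ip_i\lambda_i$. Their Gram kernel in $L_2$ of this measure is

$$\prod_i\Big(1+\nu^2\int\frac{\psi_i(z)\psi_i(z')}{p_i}\,d\lambda_i\Big).$$

By the Schur product theorem, it is dominated in the positive semidefinite order by

$$\kappa(z,z')=\prod_i\Big(1+e\nu^2\int\psi_i(z)\psi_i(z')\,d\lambda_i\Big).$$

The kernel $\kappa$ depends neither on $\omega$ nor on the other atoms. Its diagonal is at most $\exp(4eN\nu^2)\le2$.

The diagonal bound controls a $\chi^2$-divergence and gives $\Delta_1\lesssim\sqrt N\nu$. Next, change the law of this one displacement from $\mu_+$ to $\mu_-$, or conversely. By the Cauchy–Schwarz inequality, the law of $Z$ changes by at most

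$$\Big(\iint\kappa\,d(\mu_+-\mu_-)\,d(\mu_+-\mu_-)\Big)^{1/2}.$$

The decoy property, applied to a feature map of $\kappa$, bounds the mean of this quantity by $\sqrt{2\eta}$.

Index the two atoms at each site of the cell by their label means. Flipping $\theta$ then amounts to $2V$ such changes, so $\Delta_2\lesssim V\sqrt\eta$. By (17), $\Delta\le1/2$.

*Step 7: condition (c).* Moving an atom matters only if some user draws it, so $\Delta_1\le n\nu$.

With probability at least $1-n^2\nu$, no two users draw the same atom index. Up to this error, given $(\omega,\theta)$, the records are i.i.d. from the law $\bar{\mathrm P}_\theta$ in which the displacements in the block are redrawn for each user.

Each message depends only on its sender's record and private randomness and on earlier messages. The transcript therefore has the usual rectangle property. With respect to its law $\lambda$ on a fixed reference dataset, its density is $\prod_iR_i(t\mid X_i,Y_i)$, and privacy gives $e^{-1}\le R_i\le e$.

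Under $\bar{\mathrm P}_\theta^{\,n}$, the density is $\prod_i\int R_i(t\mid\cdot)\,d\bar{\mathrm P}_\theta$. The densities for the two signs thus differ by at most

$$e^n\sum_i\Big|\int R_i(t\mid\cdot)\,d(\bar{\mathrm P}_+-\bar{\mathrm P}_-)\Big| .$$

As in (16), each integral equals $\frac a{2K}\int\bar\phi\,d(\mu_+-\mu_-)$ for a scalar function $|\bar\phi|\le e$ that depends on $(i,t)$ but not on $\omega$. Apply the decoy property and integrate over $\lambda$ to get $\Delta_2\le2n^2\nu+ne^n\sqrt\eta$. By (17), $\Delta\le1/2$. ∎
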